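\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{con}[thm]{Conjecture}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\Lk}{Lk}
\DeclareMathOperator{\Tk}{Tk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}

\title{Leaves and Convexity in Neural Codes with Four Maximal Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code lists the sets of neurons that fire together, and it is convex if it is the intersection pattern of convex open sets in Euclidean space. Convex codes have no local obstructions. Ahmed, Crepeau, Flores, Isekenegbe, Perez, and Shiu proved the converse for codes with four maximal codewords, provided that two of these are disjoint or no three share a neuron. This covers 15 of the 20 possible nerves of the maximal codewords, and their proof splits into cases according to the nerve. We give a short proof with no such splitting. We show that a maximal codeword that is a leaf can be removed, and that the remaining codes either contain all intersections of their maximal codewords or are handled by a single planar construction. The method also gives the converse for a sixteenth nerve, the boundary of the tetrahedron.

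\vspace{.1in}
\noindent
{\bf Keywords:} Neural code, convex, local obstruction, nerve, leaf

\vspace{.1in}
\noindent
{\bf MSC Codes:} 05E45, 52A20, 92C20
\end{abstract}

\maketitle

\section{Introduction}

A place cell is a neuron that becomes active when an animal enters a particular region, the place field of that cell. Place fields are commonly modeled by convex open sets $U_1,\dots,U_n\subseteq\R^d$. Each location $x$ determines a set $\{i : x\in U_i\}$ of active neurons, and these sets form a \emph{neural code}. The codes that arise in this way are called \emph{convex}, and one would like to recognize them combinatorially.

The basic necessary condition, due to Giusti and Itskov, is that the code have no \emph{local obstructions}~\cite{Giusti}. Johnston, Shiu, and Spinner showed that this condition suffices when there are at most three maximal codewords~\cite{Johnston}. With four it need not suffice, by an example of Lienkaemper, Shiu, and Woodstock~\cite{Lienkaemper}. That example contains a second kind of obstruction, the \emph{wheel} of Ruys de Perez, Matusevich, and Shiu~\cite{wheels}, and the following conjecture is recorded in~\cite[Conjecture~1.1]{Ahmed}.

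\begin{con}[Jeffs]\label{con:Jeffs}
For codes with at most four maximal codewords, convexity is equivalent to having neither a local obstruction nor a wheel.
\end{con}

Ahmed \emph{et al.}~\cite{Ahmed} sorted the codes with four maximal codewords by the nerve of those codewords, which gives 20 classes labeled L9--L28. Their main theorem says that, in the classes L9--L23, a code is convex exactly when it has no local obstructions. Their proof treats disconnected nerves using~\cite{Johnston}, then nerves without triangles, and then the nerves L18, L21, and L22, for which it glues together and checks eight different realizations.

Here we give a shorter proof of that theorem (Theorem~\ref{thm:main}). The new ingredient is a reduction that holds for any number of maximal codewords. Call a maximal codeword a \emph{leaf} if all the neurons it shares with other maximal codewords lie in a single one of them. Removing a leaf creates no local obstruction, and the leaf can be put back into any convex realization by using the tip of a cone. We may therefore assume that there are no leaves. Apart from the codes that contain all intersections of maximal codewords, which are known to be convex~\cite{Cruz}, only one configuration then remains, and five half-planes realize it. The theorem of~\cite{Johnston} is not needed; its convexity criterion comes out of the same induction.

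Table~\ref{tab:summary} lists what we prove. The class L27 was left open in~\cite{Ahmed}. The result on minimal L24 codes is from~\cite{Ahmed}, and we include a condensed proof for completeness.

\begin{table}[ht]
\begin{tabular}{|lll|}\hline
Codes & Convex if and only if & Result\\ \hline
L1--L23 & no local obstructions & Theorem~\ref{thm:main}\\
L27 & no local obstructions & Theorem~\ref{thm:L27}\\
L24, minimal & no wheels & Theorem~\ref{thm:L24}\\
Codes with a leaf order & no local obstructions & Corollary~\ref{cor:leaf-order}\\ \hline
\end{tabular}
\medskip
\caption{Convexity criteria proved in this article. The labels are explained in Section~\ref{sec:few}.}
\label{tab:summary}
\end{table}

Section~\ref{sec:prelim} fixes notation and states the published results that we use. Section~\ref{sec:results} contains the theorems and their proofs, and Section~\ref{sec:discussion} describes what is left of Conjecture~\ref{con:Jeffs}.

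\section{Preliminaries}\label{sec:prelim}

We review codes (Section~\ref{sec:codes}), sufficient and necessary conditions for convexity (Sections~\ref{sec:confirm} and~\ref{sec:preclude}), and nerves (Section~\ref{sec:few}).

\subsection{Neural codes}\label{sec:codes}

\begin{defn}
A \emph{code} is a family $\code$ of subsets of $[n]=\{1,\dots,n\}$. The elements of $[n]$ are \emph{neurons}, and the members of $\code$ are \emph{codewords}. The \emph{maximal codewords} are those not properly contained in another codeword. They are the facets of the simplicial complex $\Delta(\code)$ formed by all subsets of codewords.
\end{defn}

As in~\cite{Ahmed}, every code is assumed to contain $\varnothing$. We abbreviate $\{1,2,3\}$ to $123$, and so on.

\begin{defn}
Given $U_1,\dots,U_n\subseteq\R^d$, the \emph{codeword at} $x\in\R^d$ is $\{i : x\in U_i\}$. The sets $U_i$ \emph{realize} the code consisting of the codewords at all points of $\R^d$. A code is \emph{convex} if, for some $d$, it is realized by convex open (possibly empty) subsets of $\R^d$.
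\end{defn}

\subsection{Criteria for confirming convexity}\label{sec:confirm}

A \emph{max-intersection face} of $\code$ is a nonempty intersection of at least two maximal codewords. If all such faces are codewords, then $\code$ is \emph{max-intersection-complete}. We use two results of Cruz \emph{et al.}~\cite[Theorems~1.3 and~1.2]{Cruz}; short proofs of both are recalled in Remark~\ref{rem:Cruz}.

\begin{lemma}[Monotonicity]\label{lem:mono}
If $\D\subseteq\code$ are codes with the same maximal codewords and $\D$ is convex, then so is $\code$.
\end{lemma}

\begin{lemma}\label{lem:complete}
Every max-intersection-complete code is convex.
\end{lemma}

\subsection{Criteria for precluding convexity}\label{sec:preclude}

\begin{defn}
The \emph{link} of a face $\sigma$ of a simplicial complex $\Delta$ is
$\Lk_\Delta(\sigma)=\{\eta\smallsetminus\sigma : \sigma\subseteq\eta\in\Delta\}$.
A nonempty face whose link is not contractible is \emph{mandatory}. A code $\code$ has \emph{no local obstructions} if it contains every mandatory face of $\Delta(\code)$. It is \emph{minimal} if it consists of exactly these faces and $\varnothing$.
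\end{defn}

\begin{lemma}[{\cite[Theorem~3]{Giusti}; see also \cite[Proposition~2.6]{Cruz}}]\label{lem:local}
A convex code has no local obstructions.
\end{lemma}

The next definition and lemma are used only for L24 codes. Let $\Tk(\sigma)=\{c\in\code : \sigma\subseteq c\}$ denote the \emph{trunk} of $\sigma$~\cite{morphisms}.

\begin{defn}[\cite{wheels}]\label{def:sprocket}
Faces $(\sigma_1,\sigma_2,\sigma_3,\tau)$ of $\Delta(\code)$ form a \emph{sprocket} if there are faces $\rho_1,\rho_3$ such that:
\begin{enumerate}[(i)]
\item $\Tk(\sigma_j\cup\sigma_k)=\Tk(\sigma_1\cup\sigma_2\cup\sigma_3)\neq\varnothing$ for all $j\neq k$;
\item $\Tk(\sigma_1\cup\sigma_2\cup\sigma_3\cup\tau)=\varnothing$, while $\Tk(\sigma_j\cup\tau)\neq\varnothing$ for $j=1,2,3$;
\item $\Tk(\sigma_j\cup\tau)\subseteq\Tk(\rho_j)$ for $j=1,3$;
\item $\Tk(\tau)\subseteq\Tk(\rho_1)\cup\Tk(\rho_3)$ and $\Tk(\rho_1\cup\rho_3\cup\tau)\subseteq\Tk(\sigma_2)$.
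\end{enumerate}
\end{defn}

About wheels we need only the following.

\begin{lemma}[{\cite[Proposition~4.5 and Theorem~3.4]{wheels}}]\label{lem:wheel}
A code with a sprocket has a wheel, and a code with a wheel is not convex.
\end{lemma}

\subsection{Codes with few maximal codewords}\label{sec:few}

The \emph{nerve} of a finite family of nonempty sets is the simplicial complex whose faces are the subfamilies that have a common element. The Nerve Lemma~\cite[Theorem~10.6]{Bjorner} implies that a finite simplicial complex with at least one vertex is homotopy equivalent to the nerve of its facets.

The simplicial complexes on one to four vertices are labeled L1--L28 in~\cite{Curto} and~\cite[Figure~1]{Ahmed}, and a code takes the label of the nerve of its maximal codewords. The following description of the labels is all that we need.
\begin{itemize}
\item L1--L8: there are at most three maximal codewords.
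\item L9--L22: there are four, and some two of them are disjoint.
\item L23, L24, L25, L26, L27: there are four, every two meet, no neuron lies in all four, and the number of triples with a common neuron is $0,1,2,3,4$, respectively.
\item L28: there are four, and some neuron lies in all of them.
\end{itemize}

The next lemma is a form of~\cite[Lemma~4.7]{Curto} and the Path-of-Facets Condition of~\cite[Lemma~3.1]{Johnston}. Its proof applies the Nerve Lemma to a link, as in~\cite{Lienkaemper}.

\begin{lemma}[Missing intersections]\label{lem:path}
Let $\code$ be a code with no local obstructions, and let $\sigma\notin\code$ be a max-intersection face that lies in at most three maximal codewords. Then $\sigma$ lies in exactly three, and they can be labeled $F_1,F_2,F_3$ so that
\begin{equation}\label{eq:path}
\sigma=F_1\cap F_3\subseteq F_2,\qquad F_1\cap F_2\not\subseteq F_3,\qquad F_2\cap F_3\not\subseteq F_1 .
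\end{equation}
\end{lemma}

\begin{proof}
The link of $\sigma$ in $\Delta(\code)$ is contractible, and its facets are the nonempty sets $F\smallsetminus\sigma$, where $F$ is a maximal codeword containing $\sigma$. These sets have no common element, because $\sigma$ is an intersection of maximal codewords. So their nerve is contractible, has at most three vertices, and is not a simplex. The only such complex is a path with two edges. Label its vertices in order by $F_1\smallsetminus\sigma$, $F_2\smallsetminus\sigma$, $F_3\smallsetminus\sigma$. Then $F_1\cap F_3=\sigma$, while $F_1\cap F_2$ and $F_2\cap F_3$ properly contain $\sigma$. This gives~\eqref{eq:path}.
\end{proof}

\section{Results}\label{sec:results}

Our main goal is the following theorem. The cases L9--L23 are~\cite[Theorem~3.1]{Ahmed}, and the cases L1--L8 are due to~\cite{Johnston}.

\begin{thm}[L1--L23 codes]\label{thm:main}
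Let $\code$ be a code with at most four maximal codewords. If there are four, assume that two of them are disjoint or that no three of them share a neuron. Then $\code$ is convex if and only if it has no local obstructions.
\end{thm}

Lemma~\ref{lem:path} also leads quickly to two more results, the second of which recovers~\cite[Theorem~3.3]{Ahmed}.

\begin{thm}[L27 codes]\label{thm:L27}
An L27 code is convex if and only if it has no local obstructions.
\end{thm}

\begin{thm}[Minimal L24 codes]\label{thm:L24}
A minimal L24 code is convex if it is max-intersection-complete, and has a sprocket otherwise. The second alternative does occur.
\end{thm}

Together with Lemmas~\ref{lem:local} and~\ref{lem:wheel}, these theorems show that Conjecture~\ref{con:Jeffs} holds for L1--L23 codes, L27 codes, and minimal L24 codes. We prove Theorem~\ref{thm:main} in Sections~\ref{sec:leaves} and~\ref{sec:main}, and the other two in Section~\ref{sec:further}.

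\subsection{Removing leaves}\label{sec:leaves}

In this subsection the number of maximal codewords is arbitrary. To prove monotonicity, Cruz \emph{et al.}\ lift a realization by one dimension and cut off small pieces lying over maximal codewords~\cite[Section~3]{Cruz}. We use their idea, and observe that such a piece can also carry new neurons, and hence a new maximal codeword.

\begin{lemma}[Attaching a codeword]\label{lem:cone}
Let $B$ be a maximal codeword of a convex code $\D$. Let $F\subseteq[n]$ satisfy $F\cap c\subseteq B$ for all $c\in\D$. Then $\D\cup\{F\cap B,\,F\}$ is convex.
\end{lemma}

\begin{proof}
Realize $\D$ by convex open sets $U_i\subseteq\R^d$. The set $\bigcap_{i\in B}U_i$ is nonempty and open, and the codeword at each of its points is $B$, by maximality. After translating and scaling, we may assume that this set contains the open unit ball. Let $K=\{(x,t)\in\R^d\times\R : \|x\|<t\}$, and define convex open sets
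\[
V_i=\begin{cases}
\{(x,t)\in K : x\in U_i,\ t>1\} & \text{if } i\notin F,\\
\{(x,t)\in K : x\in U_i\} & \text{if } i\in F\cap B,\\
\{(x,t)\in K : t<1\} & \text{if } i\in F\smallsetminus B.
\end{cases}
\]
Outside $K$ the codeword is $\varnothing$. Let $(x,t)\in K$. If $t>1$, the codeword at $(x,t)$ equals the codeword at $x$, since the hypothesis gives $U_i=\varnothing$ for $i\in F\smallsetminus B$. Every $x$ occurs for large $t$, so these points yield exactly $\D$. If $t\le1$, then $\|x\|<1$, so the codeword at $x$ is $B$. The codeword at $(x,t)$ is then $F\cap B$ for $t=1$, and $F$ for $t<1$.
\end{proof}

\begin{remark}\label{rem:Cruz}
For $F\subseteq B$, Lemma~\ref{lem:cone} adds the single codeword $F$, and repeating this step proves Lemma~\ref{lem:mono}. For Lemma~\ref{lem:complete}, let $F_1,\dots,F_m$ be the maximal codewords and, following~\cite[Proposition~4.3]{Cruz}, put
\[
U_i=\{x\in\R^m : x_1+\dots+x_m>0,\text{ and } x_j<0 \text{ whenever } i\notin F_j\}.
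\]
The codeword at $x$ is $\bigcap_{j:\,x_j\ge0}F_j$ if $\sum_j x_j>0$, and $\varnothing$ otherwise. These sets therefore realize a subcode that includes every $F_j$, and Lemma~\ref{lem:mono} applies.
\end{remark}

We borrow the following notion from Faridi's theory of simplicial trees~\cite{Faridi}.

\begin{defn}
A maximal codeword $F$ is a \emph{leaf} if there is a maximal codeword $B\neq F$ such that $F\cap G\subseteq B$ for every maximal codeword $G\neq F$.
\end{defn}

\begin{prop}[Removing a leaf]\label{prop:leaf}
Let $\code$ be a code with no local obstructions, and let $F$ be a leaf of $\code$. Let $\code'$ consist of the codewords of $\code$ that lie in some maximal codeword other than $F$. Then $\code'$ has no local obstructions, and if $\code'$ is convex, then so is $\code$.
\end{prop}

\begin{proof}
Take $B$ as in the definition, and write $\tau=F\cap B$, $\Delta=\Delta(\code)$, and $\Delta'=\Delta(\code')$. Then $\code'=\code\cap\Delta'$, and $\Delta$ is obtained from $\Delta'$ by gluing on the simplex $F$ along its face $\tau$.

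Let $\sigma\in\Delta'$ be nonempty. If $\sigma\not\subseteq\tau$, then $\sigma\not\subseteq F$, so $\Lk_\Delta(\sigma)=\Lk_{\Delta'}(\sigma)$. If $\sigma\subseteq\tau$, then $\Lk_\Delta(\sigma)$ is obtained from $\Lk_{\Delta'}(\sigma)$ by gluing on the simplex $F\smallsetminus\sigma$ along its face $\tau\smallsetminus\sigma$. For $\sigma\neq\tau$ this preserves the homotopy type, because a simplex deformation retracts onto any nonempty face. For $\sigma=\tau$ the result is disconnected, because $F\smallsetminus\tau$ and $B\smallsetminus\tau$ are both nonempty.

It follows that every mandatory face of $\Delta'$ is mandatory in $\Delta$, and so lies in $\code\cap\Delta'=\code'$. It also follows that $\tau$ is empty or mandatory in $\Delta$, so $\tau\in\code'$. If $\code'$ is convex, then $\code'\cup\{F\}$ is therefore convex by Lemma~\ref{lem:cone}, and $\code$ is convex by Lemma~\ref{lem:mono}.
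\end{proof}

A \emph{leaf order} is an ordering $F_1,\dots,F_m$ of the maximal codewords in which each $F_j$ with $j\ge2$ is a leaf of the code $\{\varnothing,F_1,\dots,F_j\}$. Induction on $m$, starting from Lemma~\ref{lem:complete} for $m=1$, gives the following by-product.

\begin{cor}\label{cor:leaf-order}
A code that has a leaf order is convex if and only if it has no local obstructions.
\end{cor}

\subsection{Convexity of L1--L23 codes}\label{sec:main}

We need one planar realization. It is an unbounded version of one of the two pictures drawn for L21 codes in~\cite[Section~3.3]{Ahmed}.

\begin{lemma}[A cycle of four codewords]\label{lem:cycle}
If $F_1,F_2,F_3,F_4\subseteq[n]$ satisfy $F_1\cap F_3\subseteq F_2$ and $F_2\cap F_4=\varnothing$, then the following code is convex:
\[
\D=\{F_1,\ F_2,\ F_3,\ F_4,\ F_1\cap F_2,\ F_2\cap F_3,\ F_3\cap F_4,\ F_1\cap F_4,\ \varnothing\}.
\]
\end{lemma}

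\begin{proof}
In the $(x,y)$-plane, consider the open half-planes
\[
S=\{y<0\},\quad L=\{x<y-2\},\quad R=\{x>2-y\},\quad P=\{x<1\},\quad Q=\{x>-1\}.
\]
Call $\{j : i\in F_j\}$ the \emph{type} of the neuron $i$. No type contains both $2$ and $4$, and a type containing $1$ and $3$ contains $2$. This leaves nine nonempty types. Put $U_i=\varnothing$ if the type of $i$ is empty, and otherwise use the table
\[
\begin{array}{c|ccccccccc}
\text{type} & 123 & 14 & 34 & 12 & 23 & 1 & 2 & 3 & 4\\ \hline
U_i & S & L & R & S\cap P & S\cap Q & S\cap L & S\cap P\cap Q & S\cap R & L\cap R
\end{array}
\]
(see Figure~\ref{fig:cycle}). For fixed $y<0$, the codewords on the five intervals
\[
x<y-2,\qquad y-2\le x\le-1,\qquad -1<x<1,\qquad 1\le x\le 2-y,\qquad x>2-y
\]
are $F_1$, $F_1\cap F_2$, $F_2$, $F_2\cap F_3$, and $F_3$, respectively. For $y\ge0$, only neurons of types $14$, $34$, and $4$ can be active. There the codeword is $F_4$ on $L\cap R$, is $F_1\cap F_4$ on $L\smallsetminus R$, is $F_3\cap F_4$ on $R\smallsetminus L$, and is $\varnothing$ elsewhere. All nine regions are nonempty, so the sets $U_i$ realize $\D$.
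\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.05,yscale=0.8]
\draw (-5.5,0)--(5.5,0);
\draw (-3.6,-1.6)--(1.6,3.6);
\draw (3.6,-1.6)--(-1.6,3.6);
\draw (-1,0)--(-1,-1.6);
\draw (1,0)--(1,-1.6);
\node at (-4.4,-0.9) {$F_1$};
\node at (-1.9,-0.9) {$F_1\cap F_2$};
\node at (0,-0.9) {$F_2$};
\node at (1.9,-0.9) {$F_2\cap F_3$};
\node at (4.4,-0.9) {$F_3$};
\node at (-3,1.6) {$F_1\cap F_4$};
\node at (3,1.6) {$F_3\cap F_4$};
\node at (0,3.1) {$F_4$};
\node at (0,0.75) {$\varnothing$};
\end{tikzpicture}
\caption{The realization in Lemma~\ref{lem:cycle}, with each region labeled by its codeword.}
\label{fig:cycle}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
One direction is Lemma~\ref{lem:local}. For the other, suppose that $\code$ has no local obstructions, and induct on the number of maximal codewords. Removing a leaf leaves at most three maximal codewords, so by Proposition~\ref{prop:leaf} we may assume that $\code$ has no leaf. By Lemma~\ref{lem:complete}, which includes the base case, we may assume that some max-intersection face is missing from $\code$. No neuron lies in four maximal codewords, so Lemma~\ref{lem:path} gives maximal codewords $F_1,F_2,F_3$ that share a neuron and satisfy~\eqref{eq:path}.

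Since $F_1\cap F_3\subseteq F_2$ and neither $F_1$ nor $F_3$ is a leaf, there is a fourth maximal codeword $F_4$, and it meets both $F_1$ and $F_3$. Since $F_1,F_2,F_3$ share a neuron, the hypothesis says that two maximal codewords are disjoint. The only pair left is $F_2,F_4$. Hence the code $\D$ of Lemma~\ref{lem:cycle} is convex.

Each of the four pairwise intersections listed in $\D$ is nonempty and lies in only two maximal codewords. Indeed, $F_1\cap F_2$ and $F_2\cap F_3$ are disjoint from $F_4$ and satisfy~\eqref{eq:path}, while $F_1\cap F_4$ and $F_3\cap F_4$ are disjoint from $F_2$ and hence from $F_1\cap F_3$. By Lemma~\ref{lem:path}, all four belong to $\code$. Thus $\D\subseteq\code$, and $\code$ is convex by Lemma~\ref{lem:mono}.
\end{proof}

\subsection{L27 codes and minimal L24 codes}\label{sec:further}

\begin{proof}[Proof of Theorem~\ref{thm:L27}]
Let $\code$ be an L27 code with no local obstructions. If a max-intersection face were missing, Lemma~\ref{lem:path} would give a labeling of the maximal codewords with $F_1\cap F_3\subseteq F_2$. A neuron of the nonempty set $F_1\cap F_3\cap F_4$ would then lie in all four, which is impossible for L27. So $\code$ is convex by Lemma~\ref{lem:complete}. The converse is Lemma~\ref{lem:local}.
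\end{proof}

The sprocket and the example in the next proof are those of~\cite[Theorem~3.19 and Example~2.19]{Ahmed}.

\begin{proof}[Proof of Theorem~\ref{thm:L24}]
The first assertion is Lemma~\ref{lem:complete}. Suppose that a minimal L24 code $\code$ omits a max-intersection face $\tau$. Label the maximal codewords containing $\tau$ as in Lemma~\ref{lem:path}, and call the remaining one $F_4$. Put $\sigma_j=F_j\cap F_4$ for $j=1,2,3$, and $\rho_j=F_j\cap F_2$ for $j=1,3$. By~\eqref{eq:path} and the description of L24, the maximal codewords containing $\sigma_j$ are $F_j$ and $F_4$, and those containing $\rho_j$ are $F_j$ and $F_2$.

In a minimal code, each nonempty codeword is the intersection of the maximal codewords that contain it, since otherwise its link would be a cone. Hence, for $j\neq k$,
\begin{gather*}
\Tk(\sigma_j\cup\sigma_k)=\Tk(\sigma_1\cup\sigma_2\cup\sigma_3)=\{F_4\},\qquad \Tk(\sigma_j\cup\tau)=\{F_j\},\\
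\Tk(\rho_1\cup\rho_3\cup\tau)=\{F_2\},\qquad \Tk(\tau)\subseteq\{F_1,F_2,F_3,\rho_1,\rho_3\}.
\end{gather*}
Together with $\tau\not\subseteq F_4$, these give all the conditions of Definition~\ref{def:sprocket}.

Finally, the minimal code with maximal codewords $123$, $1246$, $145$, $356$ is an L24 code. The link of its max-intersection face $1$ has facets $23$, $246$, $45$, whose nerve is a path. This link is contractible, so the code omits $1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have not settled Conjecture~\ref{con:Jeffs} for non-minimal L24 codes or for the classes L25, L26, and L28. For L24--L26, the proof of Theorem~\ref{thm:main} does narrow the search. A non-convex code in these classes with no local obstructions has no leaf, and its maximal codewords can be labeled so that~\eqref{eq:path} holds and neither $F_1\cap F_4$ nor $F_3\cap F_4$ lies in $F_2$. The argument stops there because $F_4$ also meets $F_2$.

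Proposition~\ref{prop:leaf} may be useful for codes with more maximal codewords. Its cost is dimension: each use of Lemma~\ref{lem:cone} adds a coordinate, whereas the glued realizations of~\cite{Ahmed} lie in the line or the plane. Theorem~\ref{thm:main} makes no claim about dimension, but the constructions of~\cite{Ahmed} and~\cite{Johnston} remain the better tool for bounding it.

\begin{thebibliography}{10}

\bibitem{Ahmed}
Saber Ahmed, Natasha Crepeau, Gisel Flores, Osiano Isekenegbe, Deanna Perez, and Anne Shiu.
\newblock Convexity of neural codes with four maximal codewords.
\newblock Preprint, arXiv:2510.20323, 2025.

\bibitem{Bjorner}
Anders Bj\"orner.
\newblock Topological methods.
\newblock In {\em Handbook of Combinatorics}, pages 1819--1872. Elsevier, 1995.

\bibitem{Cruz}
Joshua Cruz, Chad Giusti, Vladimir Itskov, and Bill Kronholm.
\newblock On open and closed convex codes.
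\newblock {\em Discrete Comput.\ Geom.}, 61:247--270, 2019. Numbering as in arXiv:1609.03502.

\bibitem{Curto}
Carina Curto, Elizabeth Gross, Jack Jeffries, Katherine Morrison, Mohamed Omar, Zvi Rosen, Anne Shiu, and Nora Youngs.
\newblock What makes a neural code convex?
\newblock {\em SIAM J.\ Appl.\ Algebra Geom.}, 1:222--238, 2017.

\bibitem{Faridi}
Sara Faridi.
\newblock The facet ideal of a simplicial complex.
\newblock {\em Manuscripta Math.}, 109:159--174, 2002.

\bibitem{Giusti}
Chad Giusti and Vladimir Itskov.
\newblock A no-go theorem for one-layer feedforward networks.
\newblock {\em Neural Comput.}, 26:2527--2540, 2014.

\bibitem{morphisms}
R.~Amzi Jeffs.
\newblock Morphisms of neural codes.
\newblock {\em SIAM J.\ Appl.\ Algebra Geom.}, 4(1):99--122, 2020.

\bibitem{Johnston}
Katherine Johnston, Anne Shiu, and Clare Spinner.
\newblock Neural codes with three maximal codewords: Convexity and minimal embedding dimension.
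\newblock {\em Involve}, 15:333--343, 2022.

\bibitem{Lienkaemper}
Caitlin Lienkaemper, Anne Shiu, and Zev Woodstock.
\newblock Obstructions to convexity in neural codes.
\newblock {\em Adv.\ Appl.\ Math.}, 85:31--59, 2017.

\bibitem{wheels}
Alexander {Ruys de Perez}, Laura~Felicia Matusevich, and Anne Shiu.
\newblock Wheels: A new criterion for non-convexity of neural codes.
\newblock {\em Adv.\ Appl.\ Math.}, 150:102567, 2023.

\end{thebibliography}

\end{document}
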